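# Doubly-Robust LLM-as-a-Judge with Shared Raters and Items: Uniformly Valid Intervals for Crossed Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Human evaluations of Generative AI (GenAI) systems usually ask each rater to score many outputs and have each output scored by many raters. Guerdan et al. (2025) combine human ratings with LLM "persona" ratings to obtain doubly-robust confidence intervals under covariate shift and selection bias, but their theorem requires independent ratings. We remove this requirement. Our theorem covers every assignment of raters to items in which no rater or item dominates, whether sparse, dense or unbalanced. In such designs the estimator need not be asymptotically normal, and two-way cluster-robust intervals can undercover. We show that coverage is restored by adding $z^2/2$ times the top singular value of the residual matrix to the half-width, where $z$ is the usual normal critical value. The resulting interval is uniformly valid with no non-degeneracy condition, and its width is of the order of the true standard error. For independent ratings, sparse designs and non-degenerate dense designs, it is asymptotically the Wald interval. No constant smaller than $1/2$ works at all confidence levels. The proof rests on a sharp inequality for the Gaussian measure of a tube around a rectangular hyperbola.

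## 1 Introduction

A GenAI evaluation is useful only if its conclusions carry over to the users and outputs seen in deployment. Guerdan et al. (2025) study two obstacles to this. The raters and content in the evaluation may differ from those in the target population, and raters may skip items selectively. Their main theorem gives a valid confidence interval for the target mean rating, provided the product of two nuisance errors is small and all rating tuples are independent.

Ratings are seldom independent. The two semi-synthetic datasets in that paper have 50 and 25 ratings per conversation. Two ratings of one item share its quality, and two ratings by one rater share that rater's severity. Raters also differ in *which* items they like, and this interaction can make an average non-normal however large the study is (Menzel, 2021).

Existing work handles parts of the problem. Debiased machine learning has been extended to two-way arrays whose rater or item effects dominate the variance (Chiang et al., 2022; Chen & Chiang, 2026). This non-degeneracy condition is awkward here, because a good persona-augmented regression removes those very effects from the residuals. Methods that allow degeneracy have been developed for sample means and parametric estimators. They are valid pointwise, or uniformly over a restricted class, or at the price of conservatism in normal cases (Menzel, 2021; Davezies et al., 2025).

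We give one closed-form interval for all of these regimes. Our contributions are the following.

- **We extend the theorem of Guerdan et al. to crossed designs** (Theorem 3.1). Coverage holds along arbitrary sequences of designs and distributions, including those with non-normal limits. Independent ratings are a special case, in which nothing is lost asymptotically (Corollary 4.1).
- **We prove a sharp Gaussian tube inequality** (Lemma 3.2). It is the reason the ordinary critical value can be kept when the limit is not normal.
- **We show that a correction is necessary and that its constant is sharp** (Proposition 4.2). Standard two-way Wald intervals undercover under our assumptions at every nominal level of 50% or more.

To our knowledge, uniform validity over this range of designs together with Wald equivalence is new even for a sample mean.

## 2 Preliminaries

**Probabilistic Framework.** A rating tuple is $Z=(W,C,Y,\hat Y)$. Here $W$ collects rater and content characteristics, $C$ indicates completion, $Y$ is the human rating and $\hat Y$ is the persona rating. We observe $(W,C,CY,\hat Y)$ under a source law $P_s$ and $(W,\hat Y)$ under a target law $P_t$. We keep the identification conditions of Guerdan et al.

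**Assumption 1.** The law of $Y$ given $W$ is the same under $P_s$ and $P_t$. The persona rating is the same function of $W$ and independent noise under both laws. Under $P_s$, $Y$ and $C$ are independent given $W$, and $\pi_0(W)=P_s(C=1\mid W)>0$. The density ratio $\omega_0=dP_t/dP_s$ of $W$ exists.

Put $\mu_0(W)=\mathbb E[Y\mid W]$ and $\alpha_0=C\omega_0(W)/\pi_0(W)$. We write $\|\cdot\|_2$ for the $L^2(P_s)$ norm, and take $Y$, $\alpha_0$ and all fitted models to have finite norm. Assumption 1 gives $\mathbb E_t[g]=\mathbb E_s[\alpha_0g]$ for functions $g(W,\hat Y)$. Hence, for any $\mu(W,\hat Y)$ and $\alpha(W,C)$,

$$
\mathbb E_t[\mu]+\mathbb E_s[\alpha(Y-\mu)]-\mathbb E_t[Y]=-\mathbb E_s[(\alpha-\alpha_0)(\mu-\mu_0)].\tag{1}
$$

**Rating Designs.** For $b\in\{s,t\}$, the design $E_b$ is a nonrandom set of $N_b$ rater–item pairs $(i,j)$. We view it as a bipartite graph and write $d_v$ for the degree of a rater or item $v$. The two designs have disjoint vertices.

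**Assumption 2.** For $(i,j)\in E_b$, we have $Z_{ij}=\zeta_b(A_i,B_j,\varepsilon_{ij})\sim P_b$. The latent variables $A_i,B_j,\varepsilon_{ij}$ are independent and uniform on $[0,1]$, and the measurable maps $\zeta_b$ are unknown and unrestricted.

*Example.* If every degree is one, the design is a matching and the ratings are i.i.d. If each item has its own panel of raters, the data are clustered by item. If everyone rates everything, the design is a complete array.

For a function $g$ of $Z$, call $\mathbb E_b[g\mid A]$ and $\mathbb E_b[g\mid B]$ its rater and item *main effects*. The average of $g$ over $E_b$ has variance

$$
\sigma_b^2(g)=\frac{\operatorname{Var}_b(g)}{N_b}+\frac{\sum_i d_i(d_i-1)}{N_b^2}\operatorname{Var}(\mathbb E_b[g\mid A])+\frac{\sum_j d_j(d_j-1)}{N_b^2}\operatorname{Var}(\mathbb E_b[g\mid B]).\tag{2}
$$

A fitted $g$ is held fixed in this formula. We measure imbalance by

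$$
\rho=\max_{\mathcal V}\ \frac{\max_{v\in\mathcal V}d_v^2}{\sum_{v\in\mathcal V}d_v^2},
$$

where $\mathcal V$ ranges over source raters, source items, target raters and target items. Since $\sum_{\mathcal V}d_v^2\le N_b\max_{\mathcal V}d_v$, every vertex of $E_b$ has $d_v\le\rho N_b$.

**Estimation Goal.** We seek a level $1-\delta$ interval for $\theta_t=\mathbb E_t[Y]$. Throughout, $z$ is the $1-\delta/2$ standard normal quantile. Limits are taken along sequences in which the designs *and* the laws may change. Our guarantees are therefore uniform over any family on which the hypotheses hold uniformly.

## 3 Methodology

We first explain why the natural variance corrections fall short (§3.1), and then give our interval and main theorem (§3.2).

### 3.1 Existing Intervals and Their Limitations

**Treating Ratings as Independent.** The variance estimate of Guerdan et al. captures only the first term of (2). With 25 ratings per item and a within-item score correlation of 0.2, the true variance is 5.8 times as large. A nominal 95% interval then has limiting coverage of about 58%.

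**Two-Way Clustering.** Cameron et al. (2011) estimate all of (2) by adding the variances clustered by rater and by item and subtracting the unclustered variance. The resulting Wald interval still relies on a normal limit. Suppose instead that a residual is a rater's taste times an item's style. Its average over a complete array is then a product of two averages. When both have means near zero, the product is not normal and its estimated variance stays random in the limit. Omitting the subtraction does not repair coverage (Proposition 4.2).

### 3.2 A Spectrally Corrected Doubly-Robust Interval

We partition $E_s$ into a bounded number of blocks $\mathcal B_k$, each containing at least a fixed positive fraction of the source ratings. The partition is chosen independently of the data, and we condition on it.

For a matching, ordinary folds will do. In general one can follow Chiang et al. (2022): assign raters and items at random to $K$ folds each and use the $K^2$ intersections. Each intersection has size with mean $N_s/K^2$ and variance at most $2\rho N_s^2$, so the requirement holds with probability tending to one as $\rho\to0$.

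> **Algorithm 1: Doubly-robust interval for crossed designs**
>
> 1. For each block, fit $\hat\mu_k$ and $\hat\alpha_k$ using source ratings that share no rater and no item with $\mathcal B_k$. Both fits may use independent outside data, and $\hat\alpha_k$ may use the whole target sample. Require $\hat\alpha_k(w,0)=0$.
> 2. Put $\hat\psi_k=\hat\alpha_k(Y-\hat\mu_k)$ and $\tilde\mu=\sum_k(|\mathcal B_k|/N_s)\hat\mu_k$. Compute
> $$\hat\theta=\frac1{N_t}\sum_{e\in E_t}\tilde\mu(Z_e)+\frac1{N_s}\sum_k\sum_{e\in\mathcal B_k}\hat\psi_k(Z_e).$$
> 3. Form a matrix $\hat\Xi$ with one row per rater and one column per item. Its entries are $\hat\psi_k(Z_e)/N_s$ on $\mathcal B_k$, $\tilde\mu(Z_e)/N_t$ on $E_t$, and zero elsewhere. Center the entries within each $\mathcal B_k$ and within $E_t$.
> 4. Let $\hat R^2$ be the sum of its squared row sums and squared column sums. Let $\hat F$ be its Frobenius norm and $\hat\lambda$ its top singular value. With $\ell=1+2\sqrt{\log(1/\rho)}$, set
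> $$\hat\sigma^2=\big[\hat R^2-\hat F(\hat F-\ell\hat\lambda)_+\big]_+ .$$
> 5. Return
> $$\mathcal C_{1-\delta}=\hat\theta\pm\Big(z\hat\sigma+\frac{z^2}{2}\hat\lambda\Big).$$

For a matching with equal folds, $\hat\theta$ is exactly the estimator of Guerdan et al. Setting $\hat\lambda=0$ in the last two steps gives the interval of Cameron et al.

**Theorem 3.1.** *Let Assumptions 1 and 2 hold. Let $\mu_*,\alpha_*$ be nonrandom reference functions, for example $\mu_0,\alpha_0$. Put $\psi_t=\mu_*$ and $\psi_s=\alpha_*(Y-\mu_*)$, and suppose $\sigma^2=\sigma_s^2(\psi_s)+\sigma_t^2(\psi_t)$ is positive and finite. Assume the following, for every block $k$.*

1. *(No dominant rater or item) $\kappa\rho\to0$, where $\kappa\ge1$ satisfies $\mathbb E(g-\mathbb Eg)^4\le\kappa\operatorname{Var}(g)^2$ when $g$ is $\psi_s$, $\psi_t$ or one of their main effects.*
2. *(Stability) $\sigma_s(\hat\psi_k-\psi_s)+\sigma_t(\hat\mu_k-\mu_*)=o_{\mathbb P}(\sigma)$.*
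3. *(Product of errors) $\|\hat\alpha_k-\alpha_0\|_2\,\|\hat\mu_k-\mu_0\|_2=o_{\mathbb P}(\sigma)$.*

*Then, for every $\delta\in(0,1)$:*

*(a) The width of $\mathcal C_{1-\delta}$ is $O_{\mathbb P}(\sigma)$, and*
$$\liminf\ \mathbb P(\theta_t\in\mathcal C_{1-\delta})\ge1-\delta .$$

*(b) If $\hat\lambda=o_{\mathbb P}(\sigma)$, then $(\hat\theta-\theta_t)/\sigma\Rightarrow\mathcal N(0,1)$. If $\ell\hat\lambda=o_{\mathbb P}(\sigma)$, then also the half-width is $(1+o_{\mathbb P}(1))z\sigma$ and the coverage tends to $1-\delta$.*

*(c) If $\ell$ is replaced by a constant at least one, then (b) still holds, and (a) holds with lower bound $1-\delta-e^{-(\ell-1)^2/4}$.*

The theorem places no lower bound on the main effects and no restriction on $N_t/N_s$. For fixed laws and fixed scores with four moments, condition 1 says only that $\rho\to0$. With $\ell=8$, the loss in (c) is below $5\times10^{-6}$.

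The proof (Appendices B and C) reduces the estimation error to a function of two normal variables, one for raters and one for items. It then applies the following inequality, proved in Appendix A.

**Lemma 3.2 (Tube inequality).** *Let $f(x,y)=a_1x+a_2y+\tau xy$ with arbitrary real coefficients, and let $x,y$ be independent standard normal variables. Then*

$$
\mathbb P\big(\operatorname{dist}((x,y),f^{-1}(0))\le z\big)\ge1-\delta,
$$

*with equality if $f$ is linear and nonzero. Consequently,*

$$
\mathbb P\Big(|f(x,y)|\le z\sqrt{(a_1+\tau y)^2+(a_2+\tau x)^2}+\tfrac{z^2}{2}|\tau|\Big)\ge1-\delta.\tag{3}
$$

**The Stability Condition.** Condition 2 takes the place of nuisance consistency. The first two cases below use the true nuisances as references and assume bounded ratings, weights and fits.

- *Regular designs.* Let $n_b=N_b^2/\sum_vd_v^2$, summing over the vertices of $E_b$. By (2), $\sigma_b^2(g)\le\mathbb E_b[g^2]/n_b$. So $L^2$ consistency suffices whenever $\sigma^2\gtrsim1/n_s+1/n_t$. This includes the setting of Guerdan et al. and non-degenerate complete arrays.
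- *Degenerate arrays.* Let the source design be a complete square array, with $n_t\gtrsim N_s$ and $\sigma\asymp N_s^{-1/2}$. Suppose $Y-\mu_0$ has mean zero given $(A,W,C)$ and given $(B,W,C)$. Then $(\hat\alpha_k-\alpha_0)(Y-\mu_0)$ has no main effects. By (2), it suffices that $\hat\alpha_k$ is consistent and $\|\hat\mu_k-\mu_0\|_2=o_{\mathbb P}(N_s^{-1/4})$.
- *Held-out fits.* If one pair of models is trained independently of both samples, we may condition on it and use it as the reference. Condition 2 is then vacuous. Fitting errors can create small main effects, and the uniformity of (a) allows for them.

**Other Parameters.** Suppose $\theta_t$ solves a scalar equation $\mathbb E_t[m(W,Y;\theta)]=0$. Run Algorithm 1 with outcome $m(W,Y;\theta)$ and retain the values of $\theta$ whose interval contains zero. Theorem 3.1, applied at $\theta_t$, gives coverage of this set. No differentiability is needed, so quantiles and subgroup quantiles are included.

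## 4 Coverage Across Designs

**Finding 1: The correction costs nothing asymptotically in the standard normal regimes.**

**Corollary 4.1.** *In the setting of Theorem 3.1, suppose $\kappa$ and the fitted scores $\hat\psi_k,\hat\mu_k$ are uniformly bounded. Suppose each sample $b$ satisfies one of the following, for a constant $c>0$.*

1. *(Sparse design) $(\max_id_i)(\max_jd_j)\le N_b^{1-c}$ and $\sigma^2\ge c/N_b$.*
2. *(Main effect) A main effect of $\psi_b$ has variance at least $c$.*
3. *(Pure noise) $\mathbb E_b[\psi_b\mid A,B]$ is constant, and the stability condition holds with $o_{\mathbb P}(\sigma/\ell)$.*

*Then $\ell\hat\lambda=o_{\mathbb P}(\sigma)$. In particular, $(\hat\theta-\theta_t)/\hat\sigma\Rightarrow\mathcal N(0,1)$, and $\mathcal C_{1-\delta}$ is asymptotically the Wald interval with known variance.*

Under the assumptions of Guerdan et al., with bounded fits as in their proof, both designs are matchings and $\sigma\asymp N_s^{-1/2}\asymp N_t^{-1/2}$. Conditions 1–3 of Theorem 3.1 hold and the first case applies. We recover the normal limit in their Theorem 3.1, with an interval of the same asymptotic width.

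**Finding 2: The correction cannot be omitted, and its constant cannot be reduced.**

**Proposition 4.2.** *For $c\ge0$, consider the interval $\hat\theta\pm(z\hat R+cz^2\hat\lambda)$. Let $q_c(\delta)$ be the supremum of its limiting noncoverage probabilities over sequences satisfying the hypotheses of Theorem 3.1.*

*(a) $q_0(\delta)>\delta$ for every $\delta\le1/2$.*

*(b) If $c<1/2$, then $q_c(\delta)/\delta\to\infty$ as $\delta\to0$.*

*Both statements hold already for complete source arrays, bounded ratings and known nuisances.*

Part (a) applies to every Wald interval whose variance estimate is at most $\hat R^2$. This includes the estimate of Cameron et al. and its maximum with the two one-way estimates, proposed by Davezies et al. (2025). In contrast, Theorem 3.1 gives $q_{1/2}(\delta)\le\delta$ for every $\delta$.

## 5 Related Work

**Doubly-Robust Evaluation.** The estimand, the score and Assumption 1 come from Guerdan et al. (2025), who build on Chernozhukov et al. (2018, 2023). Ulichney & Coston (2026) also treat covariate shift and selection bias together. For independent data, Dorn (2025) weakens overlap, Jin & Syrgkanis (2025) show that the product of errors is optimal for black-box fits, and Gu et al. (2026) improve on it using the learner's hypothesis class. We keep the product condition and relax independence.

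**Inference with Crossed Dependence.** Variance estimates for crossed data were developed by Owen (2007) and Cameron et al. (2011), among others. Yap (2025) gives conditions for normality under heterogeneous two-way clustering, and our criterion $\hat\lambda=o_{\mathbb P}(\sigma)$ is in the spirit of de Jong (1987). Chiang et al. (2022) introduced multiway cross-fitting, and Chen & Chiang (2026) dispense with it. Both assume non-degeneracy.

The closest results are those of Menzel (2021) and Davezies et al. (2025). Menzel derives the non-normal limits and proves that they cannot be estimated uniformly consistently. He gives a pointwise consistent bootstrap and a uniformly valid conservative variant. Davezies et al. give an analytic interval that is exact in normal regimes and uniformly valid on a restricted class. Our interval avoids Menzel's impossibility result because it never estimates the limit law.

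**Geometric Bounds.** Poor coverage of the Wald interval for a product of means is familiar in mediation analysis (MacKinnon et al., 2004), and Proposition 4.2 embeds that problem in a rating array. Andrews & Mikusheva (2016) bound distance statistics using the curvature of the null set. Lemma 3.2 needs no curvature bound. It is a real analogue of Klartag's (2018) tube inequality for complex-analytic sets. Our reduction to two coordinates is inspired by his device of conditioning along the zero set.

## 6 Conclusion

Doubly-robust evaluation with persona ratings remains valid when raters and items are reused, provided the interval accounts for their interaction. One singular value is enough to do so. Our guarantees are asymptotic, and the interval may be conservative when the limit is not normal. The constant $1/2$ is optimal across confidence levels, though a smaller one may suffice at a given level. Designs with three or more crossed factors, and joint regions for vector parameters, remain open.

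---

Appendix A proves the tube inequality. Appendix B proves a general theorem on two-way arrays. Appendix C derives the results of Sections 3 and 4.

## A Proof of Lemma 3.2

Identify $(x,y)$ with $w=x+iy$. Then $f(w)=\operatorname{Re}(pw+qw^2)$ with $p=a_1-ia_2$ and $q=-i\tau/2$. We prove the first claim for all complex $(p,q)\ne(0,0)$, a family that is invariant under rotations. The case $f\equiv0$ is trivial.

Call a point *covered* if it lies within distance $z$ of a zero of $f$. We compare $f$ with a linear function on each circle $|w|=r$. For $r\le z$, the zero at the origin covers the circle. For $r>z$, define $\gamma\in(0,\pi/2)$ and $s$ by

$$z=r\cos\gamma,\qquad s=r\sin\gamma .$$

A line through the origin leaves a set of angular measure $4\gamma$ uncovered. The Gaussian law is rotation invariant, so it suffices to show that $f$ leaves at most $4\gamma$ uncovered.

**Zeros on the inner circle.** The function $g(\phi)=f(se^{i\phi})$ is a nonzero trigonometric polynomial with mean zero. It therefore has finitely many zeros, and at least two. A zero $\phi_0$ covers $re^{i\phi}$ whenever $|\phi-\phi_0|\le\pi/2-\gamma$, because then

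$$|re^{i\phi}-se^{i\phi_0}|^2\le r^2+s^2-2rs\sin\gamma=z^2 .$$

If the gaps between consecutive zeros have lengths $L_k$, the uncovered measure is thus at most $\sum_k(L_k-\pi+2\gamma)_+$. If two or more terms are positive, this sum is at most $2\pi-2(\pi-2\gamma)=4\gamma$. If at most one term is positive, the sum is at most $4\gamma$ unless some gap has length $\pi+2\beta$ with $\gamma<\beta<\pi/2$.

**One long gap.** In that remaining case, rotate so that the gap is $|\phi|<\pi/2+\beta$. Only angles with $|\phi|<\beta+\gamma$ can be uncovered. Let $p_1,q_1$ be the real parts of $p,q$. The even part of $g$ is

$$g_e(\phi)=p_1s\cos\phi+q_1s^2(2\cos^2\phi-1).$$

Since $g$ has constant sign on the symmetric gap, $g_e$ has no zero inside it. It vanishes at the endpoints, so

$$p_1\sin\beta+q_1s\cos2\beta=0 .$$

We have $q_1\ne0$, since otherwise $g_e\equiv0$. As a quadratic in $\cos\phi$, $g_e$ has roots with product $-1/2$. One root is $-\sin\beta$, so the other is $1/(2\sin\beta)$. The latter cannot lie in $(-\sin\beta,1]$, which forces $\beta<\pi/6$.

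On the real axis, $f$ vanishes at $d=-p_1/q_1=s\cos(2\beta)/\sin\beta$. From $\gamma<\beta<\pi/6$ we obtain

$$s\le d\le r\cos2\beta .$$

For $|\phi|\le2\beta$, it follows that

$$|re^{i\phi}-d|^2\le r^2+d^2-2rd\cos2\beta\le r^2-d^2\le z^2 .$$

Since $\beta+\gamma<2\beta$, the whole circle is covered. This proves the first claim.

**The consequence (3).** If $f(x+u,y+v)=0$ with $u^2+v^2\le z^2$, then

$$-f(x,y)=(a_1+\tau y)u+(a_2+\tau x)v+\tau uv .$$

Apply the Cauchy–Schwarz inequality and $|uv|\le z^2/2$. ∎

## B General Inference for Two-Way Arrays

### B.1 Notation and Statement

For a matrix $M$, let $R_v(M)$ and $Q_v(M)$ be the sum and the sum of squares of the entries in row or column $v$. Put $R(M)^2=\sum_vR_v(M)^2$. Let $F(M)$ and $\lambda(M)$ be the Frobenius and operator norms. All of $R,F,\lambda$ are seminorms, and $\lambda\le F$. Define

$$s_\ell^2=[R^2-F(F-\ell\lambda)_+]_+,\qquad h_\ell=zs_\ell+z^2\lambda/2 .$$

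Both are nondecreasing in $\ell$, and $0\le s_\ell^2-s_0^2\le\ell\lambda F$.

**Theorem B.1.** *Consider a sequence of finite matrices $\Xi$ with centered entries $\xi_{ij}=g_{ij}(A_i,B_j)$, where the random vectors $A_i,B_j$ are independent. Let $S=\sum_{ij}\xi_{ij}$, and suppose*

$$\operatorname{Var}S=1,\qquad\mathbb EF(\Xi)^2\le1,\qquad\eta:=\sum_v\mathbb E\big[R_v(\Xi)^4+Q_v(\Xi)^2\big]\to0 .$$

*Let $\hat S=S+o_{\mathbb P}(1)$ and $R(\hat\Xi-\Xi)+F(\hat\Xi-\Xi)=o_{\mathbb P}(1)$. Then $R(\hat\Xi)$ and $F(\hat\Xi)$ are $O_{\mathbb P}(1)$, and:*

*(a) For each constant $\ell\ge1$, $\ \liminf\mathbb P(|\hat S|\le h_\ell(\hat\Xi))\ge1-\delta-e^{-(\ell-1)^2/4}$.*

*(b) If $\lambda(\hat\Xi)=o_{\mathbb P}(1)$, then $\hat S\Rightarrow\mathcal N(0,1)$ and $s_0(\hat\Xi)\to1$ in probability.*

### B.2 Auxiliary Results

The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) states that a square-integrable function $T$ of independent variables satisfies $\operatorname{Var}T\le\sum_v\mathbb E(T-T_v)^2$, whenever each $T_v$ is a function of all variables but the $v$th. We also use Lindeberg's replacement method in the following form.

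**Lemma B.2.** *Let $\mathbf X$ be a constant plus a finite sum of independent centered vectors $\mathbf X_k$ in a separable Hilbert space. Let $\mathbf X^g$ be Gaussian with the same mean and covariance. If $\Psi$ has three bounded continuous derivatives, then*

$$|\mathbb E\Psi(\mathbf X)-\mathbb E\Psi(\mathbf X^g)|\le\|\Psi'''\|_\infty\Big(\sum_k\mathbb E\|\mathbf X_k\|^2\Big)^{1/2}\Big(\sum_k\mathbb E\|\mathbf X_k\|^4\Big)^{1/2}.$$

*Proof.* Replace the summands one at a time by independent centered Gaussian vectors $\mathbf X_k^g$ with the same covariances. Taylor terms up to order two have equal expectations. The remainders total at most $\frac16\|\Psi'''\|_\infty\sum_k\mathbb E(\|\mathbf X_k\|^3+\|\mathbf X_k^g\|^3)$. Now use Cauchy–Schwarz and $\mathbb E\|\mathbf X_k^g\|^4\le3(\mathbb E\|\mathbf X_k\|^2)^2$. ∎

We apply the lemma to compactly supported $C^3$ functions of finitely many statistics. Each statistic is a linear functional of bounded norm or the squared norm of a projection. Such compositions have derivative bounds that do not depend on the space. Hence, if $\mathbb E\|\mathbf X\|^2$ is bounded and $\sum_k\mathbb E\|\mathbf X_k\|^4\to0$, these statistics have the same subsequential limit laws under $\mathbf X$ and $\mathbf X^g$.

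Finally, let $\mathbf X^g$ have mean $\mathbf m$ and covariance operator $\Sigma$. Then

$$\operatorname{Var}\|\mathbf X^g\|^2=2\operatorname{tr}\Sigma^2+4\langle\mathbf m,\Sigma\mathbf m\rangle\le4\|\Sigma\|\,\mathbb E\|\mathbf X^g\|^2.\tag{4}$$

If $\mathbf m=0$, Lemma 1 of Laurent & Massart (2000) gives, for $u\ge0$,

$$\mathbb P\big(\|\mathbf X^g\|^2<\operatorname{tr}\Sigma-u\sqrt{\operatorname{tr}\Sigma^2}\big)\le e^{-u^2/4}.\tag{5}$$

### B.3 Proof of Theorem B.1

We drop the argument $\Xi$, and write $A=(A_i)$ and $B=(B_j)$. Put $\bar F^2=\mathbb EF^2$ and $\bar\lambda^2=\mathbb E\lambda^2$, so that $\bar\lambda\le\bar F\le1$. Entries sharing no row or column are independent. Therefore $\mathbb E(R^2-F^2)=\operatorname{Var}S=1$, which proves the $O_{\mathbb P}(1)$ claims.

**Concentration of the norms.** Setting row or column $v$ to zero removes all dependence on its latent variable. It changes each of $F^2$ and $\lambda^2$ by at most $Q_v$. By Efron–Stein, both have variance at most $\eta$, so

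$$F=\bar F+o_{\mathbb P}(1),\qquad\lambda=\bar\lambda+o_{\mathbb P}(1).\tag{6}$$

**A Hilbert space representation.** Let $\mathcal H_A=\bigoplus_iL^2(\operatorname{law}A_i)$ and $\mathcal H_B=\bigoplus_jL^2(\operatorname{law}B_j)$. Define

$$\mathbf U_j=(g_{ij}(\cdot,B_j))_i\in\mathcal H_A,\qquad\mathbf V_i=(g_{ij}(A_i,\cdot))_j\in\mathcal H_B,$$

with sums $\mathbf U=\sum_j\mathbf U_j$ and $\mathbf V=\sum_i\mathbf V_i$. All summands are independent. Since $\|\mathbf U_j\|^2=\mathbb E[Q_j\mid B_j]$, we have $\sum_j\mathbb E\|\mathbf U_j\|^2=\bar F^2$ and $\sum_j\mathbb E\|\mathbf U_j\|^4\le\eta$.

The Gram matrix of the $\mathbf U_j$ is $\mathbb E[\Xi^\top\Xi\mid B]$, and it has the same operator norm as $\sum_j\mathbf U_j\otimes\mathbf U_j$. Two uses of Jensen's inequality give

$$\|\operatorname{Cov}\mathbf U\|\le\Big\|\mathbb E\sum_j\mathbf U_j\otimes\mathbf U_j\Big\|\le\mathbb E\big\|\mathbb E[\Xi^\top\Xi\mid B]\big\|\le\bar\lambda^2.\tag{7}$$

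The same bounds hold for $\mathbf V$.

Given $B$, the row sums $R_i$ are independent and $\mathbb E[\sum_iR_i^2\mid B]=\|\mathbf U\|^2$. Thus $\mathbb E(\sum_iR_i^2-\|\mathbf U\|^2)^2\le\eta$. Arguing likewise for columns,

$$R^2=\|\mathbf U\|^2+\|\mathbf V\|^2+o_{\mathbb P}(1).\tag{8}$$

**Separating the rater main effect.** The $i$th coordinate of $\mathbb E\mathbf U$ is the function $\mathbb E[R_i\mid A_i=\cdot\,]$. So $a=\|\mathbb E\mathbf U\|\le1$ is the standard deviation of $\mathbb E[S\mid A]$.

It suffices to prove the conclusions along a further subsequence of any subsequence. We may therefore assume that all bounded numerical sequences below converge. We mark limits with the subscript $\infty$.

Let $\Pi$ be the orthogonal projection of $\mathcal H_B$ that centers each coordinate, and put $\mathbf G=\Pi\mathbf V$. Then $G_j(B_j)=R_j-\mathbb E[R_j\mid A]$, and

$$T:=S-\mathbb E[S\mid A]=\sum_jG_j(B_j),\qquad\mathbb E\|\mathbf G\|^2=1-a^2 .$$

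If $a_\infty>0$, define

$$\mathbf e=\mathbb E\mathbf U/a,\qquad x=\sum_ie_i(A_i),\qquad\Gamma=\langle\mathbf U-\mathbb E\mathbf U,\mathbf e\rangle,\qquad\mathbf c=\mathbb E[x\mathbf G].$$

Here $x$ has mean zero and variance one, and $\mathbb E[S\mid A]=ax$. Independence of the $A_i$ gives $c_j(B_j)=\langle\mathbf U_j-\mathbb E\mathbf U_j,\mathbf e\rangle$. Hence $\Gamma=\sum_jc_j(B_j)$, and $c:=\|\mathbf c\|$ satisfies $c^2=\operatorname{Var}\Gamma\le\bar\lambda^2$ by (7).

If $a_\infty=0$, set $\mathbf e$, $\mathbf c$ and $\Gamma$ to zero, and let $x$ be an independent standard normal variable.

In both cases, put

$$\mathbf D=\big(\mathbf U-\mathbb E\mathbf U-\Gamma\mathbf e,\ (I-\Pi)\mathbf V\big),\qquad H=(a+\Gamma)^2+\|\mathbf G\|^2 .$$

By (8) and orthogonality,

$$S=ax+T+o_{\mathbb P}(1),\qquad R^2=H+\|\mathbf D\|^2+o_{\mathbb P}(1).\tag{9}$$

**Analyzing $\mathbf D$.** The vector $(I-\Pi)\mathbf V_i$ has constant coordinates $\mathbb E[\xi_{ij}\mid A_i]$, so it is centered. Thus $\mathbf D$ is a sum of independent centered vectors whose fourth moments total $O(\eta)$. Its two components are independent, so $\|\operatorname{Cov}\mathbf D\|\le\bar\lambda^2$ by (7). Moreover,

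$$\sum_j\|\mathbb E\mathbf U_j\|^2=\sum_{ij}\mathbb E\big(\mathbb E[\xi_{ij}\mid A_i]\big)^2=\mathbb E\|(I-\Pi)\mathbf V\|^2 .$$

It follows that $\mathbb E\|\mathbf D\|^2=\bar F^2-c^2\ge\bar F^2-\bar\lambda\bar F$ and $\operatorname{tr}[(\operatorname{Cov}\mathbf D)^2]\le\bar\lambda^2\bar F^2$. Apply Lemma B.2, and (5) with $u=\ell-1$. Every weak limit $D_\infty\ge0$ of $\|\mathbf D\|^2$ then satisfies

$$\mathbb P\big(D_\infty<\bar F_\infty(\bar F_\infty-\ell\bar\lambda_\infty)_+\big)\le e^{-(\ell-1)^2/4}.\tag{10}$$

**Analyzing $(S,H)$.** Put $\mathbf G^\perp=\mathbf G-x\mathbf c$, and suppose first that $a_\infty>0$. The pair $(x,\mathbf G^\perp)$ is a constant plus a sum over $i$ of independent centered vectors. Their fourth moments total $O(\eta)$, because $\sum_i\mathbb Ee_i(A_i)^4\le\eta/a^4$. Also $\mathbb E[x\mathbf G^\perp]=0$, so the Gaussian counterparts of $x$ and $\mathbf G^\perp$ are independent. By Lemma B.2, along a subsequence,

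$$\big(x,\ \|\mathbf G^\perp\|^2,\ \langle\mathbf G^\perp,\mathbf c\rangle\big)\Rightarrow(x_\infty,\ a_2^2,\ a_2\tau).\tag{11}$$

Here $x_\infty$ is standard normal and independent of the random pair $(a_2,\tau)$. By Cauchy–Schwarz we may take $a_2\ge0$ and $|\tau|\le c_\infty$. If $a_\infty=0$, then (11) holds along a subsequence by construction, with $\tau=0$.

Given $(A,x)$, the pair $(\Gamma,T)=\sum_j(c_j(B_j),G_j(B_j))$ is a sum of independent centered vectors. Its conditional covariance is the Gram matrix of $(\mathbf c,\mathbf G)$, a continuous function of $c$ and the triple in (11). Unconditionally, the second moments of the summands total at most 2 and their fourth moments total $O(\eta)$.

Apply Lemma B.2 conditionally and average the bound using Cauchy–Schwarz. This shows that, jointly with (11), $(\Gamma,T)$ converges to a conditionally centered Gaussian pair with the limiting Gram matrix as covariance. In the limit, $(\Gamma,T-x\Gamma)$ therefore has conditional variances $c_\infty^2$ and $a_2^2$ and conditional covariance $a_2\tau$. It can be represented as

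$$\Big(\tau y+\sqrt{c_\infty^2-\tau^2}\,y',\ \ a_2y\Big),$$

where $y,y'$ are standard normal and independent of each other and of $(x_\infty,a_2,\tau)$.

Set $a_1=a_\infty+\sqrt{c_\infty^2-\tau^2}\,y'$. By (9), the limit of $(S,H)$ is

$$
\begin{aligned}
S_\infty&=a_1x_\infty+a_2y+\tau x_\infty y,\\
H_\infty&=(a_1+\tau y)^2+a_2^2+2a_2\tau x_\infty+c_\infty^2x_\infty^2\ \ge\ (a_1+\tau y)^2+(a_2+\tau x_\infty)^2 .
\end{aligned}\tag{12}
$$

The pair $(x_\infty,y)$ is independent of $(a_1,a_2,\tau)$, and $|\tau|\le\bar\lambda_\infty$.

**The case $\bar\lambda_\infty=0$.** Now $c_\infty=\tau=0$. By Lemma B.2, (4) and (7), we have $\|\mathbf G\|^2\to1-a_\infty^2$ and $\|\mathbf D\|^2\to\bar F_\infty^2$ in probability. So $a_1=a_\infty$ and $a_2^2=1-a_\infty^2$, and (12) shows that $S_\infty$ is standard normal and $H_\infty=1$.

By (6) and (9), $s_0(\hat\Xi)\to1$ in probability. Since $h_\ell\ge zs_0$, (a) follows in this case. The hypothesis of (b) forces $\bar\lambda_\infty=0$ by (6), so (b) is proved.

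**The case $\bar\lambda_\infty>0$.** Pass to a subsequence along which $(S,H,\|\mathbf D\|^2)$ converges jointly. Fix $\delta'\in(\delta,1)$, with critical value $z'<z$. Apply (3) to (12) conditionally on $(a_1,a_2,\tau)$. With probability at least $1-\delta'$,

$$|S_\infty|\le z'\sqrt{H_\infty}+\tfrac{z'^2}{2}\bar\lambda_\infty<z\sqrt{H_\infty}+\tfrac{z^2}{2}\bar\lambda_\infty .$$

By (6) and (9), $s_\ell(\hat\Xi)^2$ converges, jointly with $\hat S$, to

$$\big[H_\infty+D_\infty-\bar F_\infty(\bar F_\infty-\ell\bar\lambda_\infty)_+\big]_+ .$$

By (10), this is at least $H_\infty$ outside an event of probability at most $e^{-(\ell-1)^2/4}$. The weak limit of $h_\ell(\hat\Xi)-|\hat S|$ is thus strictly positive with probability at least $1-\delta'-e^{-(\ell-1)^2/4}$. Apply the portmanteau theorem and let $\delta'\downarrow\delta$. ∎

## C Proofs of Results from Sections 3 and 4

### C.1 Proof of Theorem 3.1

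Define $\xi_e=(\psi_b(Z_e)-\mathbb E_b\psi_b)/N_b$ for $e\in E_b$, and $\xi_e=0$ elsewhere. Append $(\varepsilon_{ij})_i$ to $B_j$, so that each entry has the form required by Theorem B.1. Below, main effects still refer to the original latent variables. The sum $S=\sum_e\xi_e$ has variance $\sigma^2$. We verify the remaining hypotheses after dividing by $\sigma$.

**A variance bound.** For fixed $g$, every covariance $\operatorname{Cov}(g(Z_e),g(Z_{e'}))$ is nonnegative. Indeed it is zero, the variance of a main effect, or the variance of $g$. Let $M$ have entries $(g(Z_e)-\mathbb E_bg)/N_b$ on a subset of $E_b$ and zero elsewhere. Each expectation below is a partial sum of the covariances that make up (2), counted at most twice for $R$. Hence

$$\mathbb E\Big(\sum_eM_e\Big)^2\le\sigma_b^2(g),\qquad\mathbb EF(M)^2\le\sigma_b^2(g),\qquad\mathbb ER(M)^2\le2\sigma_b^2(g).\tag{13}$$

In particular, $\mathbb EF(\Xi)^2\le\sigma^2$.

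**Fourth moments.** Fix $b$. Let $\nu$ and $\nu_A$ be the variances of $\psi_b$ and its rater main effect. By (2) and $\nu\ge\nu_A$,

$$\sigma^2\ge\nu/N_b,\qquad\sigma^2\ge\nu_A\sum_id_i^2/N_b^2.\tag{14}$$

The row sum $N_bR_i$ equals $d_i$ times the centered main effect, plus $d_i$ terms that are i.i.d. and centered given $A_i$. Therefore

$$\mathbb ER_i^4+\mathbb EQ_i^2\lesssim\kappa\,(d_i^4\nu_A^2+d_i^2\nu^2)/N_b^4 .$$

We have $\sum_id_i^4\le\rho(\sum_id_i^2)^2$ and $\sum_id_i^2\le\rho N_b^2$. By (14), the sum of the last display over $i$ is $O(\kappa\rho\sigma^4)$. Columns are treated in the same way. So $\eta=O(\kappa\rho)\to0$ for $\Xi/\sigma$.

**The point estimate.** Treat $E_t$ as one more block, with fitted score $\tilde\mu$. On every block $\mathcal B\subseteq E_b$, the fitted score $\hat\psi$ is independent of the ratings in $\mathcal B$. Put $\Delta=\hat\psi-\psi_b$. Condition 2 gives $\sigma_b(\Delta)=o_{\mathbb P}(\sigma)$, using the triangle inequality for the target block.

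Let $M_{\mathcal B}$ have entries $(\Delta(Z_e)-\mathbb E_b\Delta)/N_b$ on $\mathcal B$. Apply (13) and Markov's inequality conditionally on the fit. The total sum of $M_{\mathcal B}$, and the seminorms $R(M_{\mathcal B})$ and $F(M_{\mathcal B})$, are all $o_{\mathbb P}(\sigma)$. By (1),

$$\hat\theta-\theta_t=S+\sum_{\mathcal B}\sum_e(M_{\mathcal B})_e-\sum_k\frac{|\mathcal B_k|}{N_s}\mathbb E_s[(\hat\alpha_k-\alpha_0)(\hat\mu_k-\mu_0)].$$

Condition 3 and Cauchy–Schwarz give $\hat\theta-\theta_t=S+o_{\mathbb P}(\sigma)$.

**The residual matrix.** On $\mathcal B$, the matrix $\hat\Xi-\Xi$ equals $M_{\mathcal B}$ minus the constant $T_{\mathcal B}/|\mathcal B|$. Here $T_{\mathcal B}=\sum_{e\in\mathcal B}(\xi_e+(M_{\mathcal B})_e)$ is $O_{\mathbb P}(\sigma)$ by (13). The constant part has

$$R^2+F^2\le3T_{\mathcal B}^2\,\rho N_b/|\mathcal B|=O_{\mathbb P}(\rho\sigma^2).$$

Hence $R(\hat\Xi-\Xi)+F(\hat\Xi-\Xi)=o_{\mathbb P}(\sigma)$, and Theorem B.1 applies.

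**Conclusion.** The half-width is $h_\ell(\hat\Xi)\le z\hat R+z^2\hat F/2=O_{\mathbb P}(\sigma)$. Theorem B.1(a) gives the coverage bound for constant $\ell$. The value of $\ell$ in Algorithm 1 eventually exceeds every constant, so monotonicity of $h_\ell$ gives (a). Part (b), for either choice of $\ell$, follows from Theorem B.1(b) and $0\le s_\ell^2-s_0^2\le\ell\hat\lambda\hat F$. ∎

### C.2 Proof of Corollary 4.1

The matrix $\hat\Xi$ is block diagonal across the two samples, so it suffices to bound the operator norm $\hat\lambda_b$ of each part. Let $J_b$ be the 0–1 matrix of $E_b$. Bounded scores give $\hat\lambda_b\lesssim\lambda(J_b)/N_b$.

In the first case, $\lambda(J_b)^2\le(\max_id_i)(\max_jd_j)$, so $\hat\lambda_b/\sigma\lesssim N_b^{-c/2}$. Since $\rho\ge1/N_b$, we also have $\ell\le1+2\sqrt{\log N_b}$.

In the second case, suppose by symmetry that the main effect belongs to raters. Row $i$ of $J_bJ_b^\top$ has entries at most $d_i$, with sum at most $d_i\rho N_b$. Thus $\lambda(J_b)^4\le\rho N_b\sum_id_i^2$. By (14) and $\sum_id_i^2\ge N_b$, we get $\hat\lambda_b/\sigma\lesssim\rho^{1/4}$.

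In the third case, the entries of the corresponding part $\Xi_b$ of $\Xi$ are independent and centered given the original rater and item variables. Products over four distinct entries have mean zero, so

$$\mathbb E\lambda(\Xi_b)^4\le\mathbb E\operatorname{tr}[(\Xi_b\Xi_b^\top)^2]\le\sum_v\mathbb EQ_v^2\lesssim\rho\sigma^4 .$$

The perturbation bounds in C.1 then give $\hat\lambda_b=O_{\mathbb P}(\rho^{1/4}\sigma)+o_{\mathbb P}(\sigma/\ell)$.

In every case $\ell\hat\lambda_b=o_{\mathbb P}(\sigma)$, because $\ell\rho^{1/4}\to0$ and $N_b^{-c/2}\sqrt{\log N_b}\to0$. ∎

### C.3 Proof of Proposition 4.2

Take $W$ and $\hat Y$ constant and $C=1$. Let the source design be a complete $m\times m$ array, and let the target design be a matching of size $m^2$ with the same marginal law. For a fixed $t>0$ and independent uniform signs $a_i,b_j$, set

$$Y_{ij}=a_i'b_j'-t^2/m,\qquad a_i'=a_i+t/\sqrt m,\qquad b_j'=b_j+t/\sqrt m .$$

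Then $\theta_t=\mu_0=0$ and $\alpha_0=1$. Use the true nuisances and one block. We have $\rho=1/m$ and bounded $\kappa$, so the hypotheses of Theorem 3.1 hold.

Write $\bar a',\bar b'$ for the averages. The source entries of $\hat\Xi$ are $(a_i'b_j'-\bar a'\bar b')/m^2$, and the target entries vanish. For independent $X_1,X_2\sim\mathcal N(t,1)$, the central limit theorem gives

$$(m\hat\theta,\ m^2\hat R^2,\ m\hat\lambda)\Rightarrow(X_1X_2-t^2,\ X_1^2+X_2^2,\ 1).$$

The limiting coverage is therefore

$$\mathbb P\Big(|X_1X_2-t^2|\le z\sqrt{X_1^2+X_2^2}+cz^2\Big).\tag{15}$$

**Part (a).** Put $r=\sqrt2\,t$, $u=(X_1+X_2)/\sqrt2$ and $y=(X_1-X_2)/\sqrt2$. Then $u\sim\mathcal N(r,1)$ and $y\sim\mathcal N(0,1)$ are independent. For $c=0$, solving two quadratic inequalities shows that the event in (15) is

$$\Big|\sqrt{u^2+y^2}-\sqrt{r^2+z^2+2y^2}\Big|\le z .$$

Let $r\to\infty$. The events $u<0$ and $|y|>\log r$ have probability $o(r^{-2})$. Outside them, the displayed event is $u_-\le u\le u_+$, where

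$$u_\pm=\Big[\big(\sqrt{r^2+z^2+2y^2}\pm z\big)^2-y^2\Big]^{1/2}=r\pm z+\frac{z^2+y^2}{2r}\pm\frac{zy^2}{2r^2}+O\Big(\frac{1+y^4}{r^3}\Big).$$

Let $\varphi$ be the standard normal density. Expand the normal distribution function at $\pm z$ and integrate over $y$. Then (15) equals

$$1-\delta+\frac{z\varphi(z)}{r^2}\,\mathbb E\Big[y^2-\frac{(z^2+y^2)^2}{4}\Big]+o(r^{-2})=1-\delta-\frac{z\varphi(z)(z^4+2z^2-1)}{4r^2}+o(r^{-2}).$$

For $\delta\le1/2$ we have $z>0.67$, so $z^4+2z^2>1$. A sufficiently large fixed $t$ gives undercoverage.

**Part (b).** Choose $c<c'<1/2$ and $t^2=c'z^2$. On the disc $X_1^2+X_2^2\le1$, we have $|X_1X_2-t^2|\ge c'z^2-1/2$. For large $z$ this exceeds $z+cz^2$, so the event in (15) fails there. The disc has probability at least

$$\tfrac12\exp\{-(\sqrt2\,t+1)^2/2\}=\exp\{-c'z^2-O(z)\}.$$

Since $\delta\le e^{-z^2/2}$ and $c'<1/2$, the ratio $q_c(\delta)/\delta$ diverges as $\delta\to0$. ∎
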